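# Clustering Time-Varying Graphs with Feedback: A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

We study clustering from a sequence of labeled graphs in which the distribution of each new label may depend arbitrarily on the past of the whole network. For two clusters, we determine when it first becomes possible to do better than random guessing. The threshold can be read off the observed trajectory. In sparse graphs, it is the time at which a bond percolation defined by the likelihood weights acquires divergent mean component size. In dense graphs, it is the time at which the top eigenvalue of the accumulated information matrix reaches one. Before this time every estimator fails. After it, a polynomial-time algorithm succeeds using an arbitrarily small fraction of additional snapshots. We assume bounds on the rate at which each pair produces information, but no independence across pairs, stationarity, mixing or limiting model. The Kesten–Stigum thresholds of the two-cluster stochastic block model and its labeled version are special cases.

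## 1 Introduction

Interactions in a network shape later interactions. Popular nodes attract new contacts, common friends introduce each other, and a platform chooses which pairs to expose according to what it has seen. This feedback creates structure of its own, which a clustering method must separate from the true clusters.

Lim, Chen and Xu [1] reduce clustering a time-varying graph to clustering from labels. They treat the history of a pair as one label and weight it by its log-likelihood ratio. This allows dependence over time, but different pairs must evolve independently. To our knowledge, the known sharp thresholds for labeled and temporal block models share this restriction.

We remove it for the basic question of whether the clusters can be found at all. Our contributions are as follows.

- We locate the threshold for every feedback rule that obeys our rate bounds, in sparse graphs (Theorem 1) and in dense graphs (Theorem 2). The threshold may be random, and the results hold along the realized trajectory.
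- We show that no such rule opens a gap between statistical and polynomial-time recovery (Corollary 2).
- We give an algorithm based on the recursion $S\leftarrow SAS$, where $A$ is built from fresh snapshots. The recursion is analyzed with second moments only, which is why it tolerates feedback.

The main obstacle is selection. The dynamics see the noise in early labels before deciding where later information arrives. Conditionally on the observed graph, errors on different edges are therefore dependent. We prove that, until the threshold is reached, this selection has no effect on the relevant statistics.

### 1.1 Related work

For the sparse two-cluster block model, the threshold was predicted in [2] and proved in [3, 4]. The labeled version was conjectured in [5] and settled by [6, 7]. Avrachenkov, Dreveton and Leskelä [8] obtain sharp consistency conditions for independent Markov pairs. For dense Gaussian observations with a noise profile fixed in advance, the eigenvalue criterion appears in [9, 10].

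Percolation with squared correlations goes back to broadcasting on trees [11]. It was developed into general impossibility bounds in [12, 13]. These bounds need conditionally independent observations, and we use them only on finite trees.

Work with dependent edges treats specific mechanisms, such as growth by preferential attachment [14], or lets the learner design the queries [15, 16]. Robust algorithms such as [17] tolerate a small fraction of corrupted edges. In our model, feedback can affect every edge.

Several tools are borrowed. Following the mean component size over short time intervals comes from the study of Achlioptas processes [18, 19]. Products of weights along paths underlie [3, 4]. The proof for dense graphs extends the second moment method, as used for example in [20], to many posterior samples.

## 2 Problem Setup and Algorithms

The clusters are given by a uniformly random $x\in\{\pm1\}^n$. For a pair $e=ij$, write $x_e=x_ix_j$. There are $T$ snapshots. Each snapshot visits all pairs in a fixed order, and each visit is a *step*. At step $s$, on the pair $e(s)$, we observe a label $L_s$ from a finite set. Given $x$ and the earlier labels,
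$$L_s\sim\mu_s\ \text{ if }x_{e(s)}=1,\qquad L_s\sim\nu_s\ \text{ if }x_{e(s)}=-1 .$$
**The distributions $\mu_s,\nu_s$ are arbitrary known functions of all earlier labels on all pairs.** We call this collection of functions the *dynamics*. Our bounds are uniform over the dynamics, so observed external randomness independent of $x$ is also allowed.

Define
$$q_s=\frac{\mu_s+\nu_s}{2},\qquad \theta_s=\frac{\mu_s-\nu_s}{\mu_s+\nu_s},\qquad \xi_s=\theta_s(L_s),\qquad h_s=\sum_l q_s(l)\theta_s(l)^2 .$$
The *score* $\xi_s$ equals $\tanh(w/2)$, where $w$ is the MLE weight of [1]. The *information* $h_s$ is half the triangular discrimination between $\mu_s$ and $\nu_s$. The label has law $q_s(1+x_{e(s)}\theta_s)$, so
$$\mathbb E[\xi_s\mid x,\text{past}]=h_sx_{e(s)},\qquad \mathbb E[\xi_s^2\mid x,\text{past}]\le 2h_s. \tag{1}$$
The accuracy of an estimate $\hat x\in\{\pm1\}^n$ is its overlap $\mathrm{ov}(\hat x)=|\langle\hat x,x\rangle|/n$.

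Fix constants $c>0$ and $C\ge1$, and assume $\log^2n\le T\le n^C$. We consider two regimes.

**(Sparse)** There is a null label $\varnothing$ with $\mu_s(\varnothing),\nu_s(\varnothing)\ge1-C/(nT)$ at every step. A step with any other label is a *contact*.

**(Dense)** At every step, $\theta_s(l)^2\le C/(nT)$ for all $l$.

For the positive results only, we need most pairs to stay informative.

**(Floor)** Call a step *usable* if $h_s\ge c/(nT)$. With probability at least $1-1/n$, every node is in at most $\sqrt n-1$ unusable steps of each snapshot.

### 2.1 Two observable statistics

Given a multigraph with scores $\xi_e$, retain each edge independently with probability $\xi_e^2$. Let $\mathcal C(i)$ be the resulting component of node $i$. The *truncated susceptibility* is
$$\chi_K=\frac1n\sum_i \mathbb E_{\rm perc}\min\{|\mathcal C(i)|,K\}.$$
In the sparse regime, $\chi_K(t)$ denotes this quantity for the contacts of the first $t$ snapshots. It is nondecreasing in $K$ and $t$, and can be computed in time polynomial in $n$ for fixed $K$.

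In the dense regime, let $H(t)$ be the symmetric matrix with zero diagonal whose entry at $e$ is the sum of $h_s$ over the steps on $e$ in the first $t$ snapshots. Let $\lambda(t)$ be its largest eigenvalue.

### 2.2 The algorithm

The algorithm builds a symmetric *seed* $S_0$ from the first $t$ snapshots and amplifies it with the next $\eta T$. Its constant parameters are fixed in the proofs.

**Sparse seed.** Take the contacts observed up to a step at which the susceptibility first becomes large. Use their *path matrix of radius $r$*. Its $ij$ entry is the product of the scores along a shortest path between $i$ and $j$ if their distance is at most $r$, and zero otherwise. Its diagonal entries are one.

**Dense seed.** Take the data up to a step at which $\lambda$ is just below one. Split the time axis into $J$ nearly equal blocks, and let $X_k$ be the matrix of summed scores in block $k$. Starting from $S=I$, apply $S\leftarrow S+SX_kS$ for each block in turn.

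**Amplification.** Let $\ell=\lceil\log_2\log_2n\rceil$. After snapshot $t$, take consecutive windows of $w_k=\lfloor2^{-k-1}\eta T\rfloor$ snapshots, for $k=0,\dots,\ell$. Set
$$(A_k)_e=\frac1{nw_k}\sum_s\frac{\xi_s}{h_s},\qquad S_{k+1}=S_kA_kS_k .$$
The sum runs over the usable steps on $e$ in window $k$, and $A_k$ has zero diagonal. Finally, round the top eigenvector of $S_{\ell+1}$ as described in Appendix A.

## 3 Theoretical Results

The statements below hold for all sufficiently large $n$. The constants depend on $c$, $C$ and the stated parameters, but not on the dynamics or on $t$.

### 3.1 Sparse graphs

**Theorem 1.** *Assume (Sparse).*

*(a) For all $M\ge1$ and $\varepsilon>0$ there is $K$ such that every estimator based on the first $t$ snapshots satisfies*
$$\mathbb P\big(\chi_K(t)\le M,\ \mathrm{ov}(\hat x)\ge\varepsilon\big)\le\varepsilon .$$

*(b) Assume also (Floor). For all $\eta,\gamma>0$ there is $M$ with the following property. For every $K$ there are $\varepsilon>0$ and a polynomial-time algorithm which, given the first $t+\eta T\le T$ snapshots, satisfies*
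$$\mathbb P\big(\chi_K(t)>M,\ \mathrm{ov}(\hat x)<\varepsilon\big)\le\gamma .$$

The two parts concern complementary events. Neither requires a bound on the likelihood ratio of a contact, so hard constraints are allowed.

### 3.2 Dense graphs

**Theorem 2.** *Assume (Dense).*

*(a) For every $\varepsilon>0$, every estimator based on the first $t$ snapshots satisfies*
$$\mathbb P\big(\lambda(t)\le1-\varepsilon,\ \mathrm{ov}(\hat x)\ge\varepsilon\big)\le\varepsilon .$$

*(b) Assume also (Floor). For all $\eta,\gamma>0$ there are $\varepsilon>0$ and a polynomial-time algorithm which, given the first $t+\eta T\le T$ snapshots, satisfies*
$$\mathbb P\big(\lambda(t)>1-\varepsilon,\ \mathrm{ov}(\hat x)<\varepsilon\big)\le\gamma .$$

### 3.3 Consequences

When the statistics have deterministic limits, the theorems immediately give a deterministic threshold.

**Corollary 1.** *Assume (Floor) and fix $a\in(0,1]$. In the sparse regime, suppose that $\chi_K(\lfloor aT\rfloor)\to\bar\chi_K$ in probability for each $K$, and call $a$ subcritical if $\sup_K\bar\chi_K<\infty$. In the dense regime, suppose that $\lambda(\lfloor aT\rfloor)\to\bar\lambda$ in probability, and call $a$ subcritical if $\bar\lambda<1$.*

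*If $a$ is subcritical, every estimator at time $aT$ has $\mathbb E\,\mathrm{ov}\to0$. Otherwise, for every $a'\in(a,1]$, a polynomial-time algorithm at time $a'T$ has $\liminf\mathbb E\,\mathrm{ov}>0$.*

The next statement needs no limits.

**Corollary 2 (No computational gap).** *Assume (Floor) and either regime. For all $\varepsilon,\eta>0$ there are $\varepsilon'>0$ and a polynomial-time algorithm with the following property. If some estimator has $\mathbb E\,\mathrm{ov}\ge\varepsilon$ at time $t$, then the algorithm has $\mathbb E\,\mathrm{ov}\ge\varepsilon'$ at time $t+\eta T\le T$.*

*Proof.* In the sparse case, take $M$ from Theorem 1(b) with $\gamma=\varepsilon/4$. Take $K$ from Theorem 1(a) with accuracy $\varepsilon/4$. The given estimator has overlap at least $\varepsilon/4$ with probability at least $3\varepsilon/4$. Hence $\mathbb P(\chi_K(t)>M)\ge\varepsilon/2$, and the algorithm succeeds with probability at least $\varepsilon/4$. The dense case follows in the same way from Theorem 2. ∎

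**Scope.** The results concern positive overlap for two balanced clusters with known dynamics. They do not cover intermediate densities, or rules that raise the rate of a pair by an unbounded factor. We make no attempt to obtain practical constants.

## 4 Applications

### 4.1 Independent pairs

Suppose each pair independently shows a non-null label $l$ with probability $\alpha(l)/n$ inside a cluster and $\beta(l)/n$ across clusters, for fixed $\alpha\ne\beta$. As in [1], a label can be an entire Markov sequence. Give each contact an independent uniform time stamp in $\{1,\dots,T\}$. The result satisfies (Sparse) and (Floor).

The percolated graph at time $aT$ converges locally to a Poisson branching process with mean $a\rho$, where
$$\rho=\frac12\sum_l\frac{(\alpha(l)-\beta(l))^2}{\alpha(l)+\beta(l)} .$$
The threshold is therefore $\rho=1$. This case is known [3, 4, 6, 7]. Our proof of it uses only neighborhoods of constant radius, and no non-backtracking spectrum.

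### 4.2 Popularity and recommendation

Let a contact occur with probability $\alpha g_s/(nT)$ inside a cluster and $\beta g_s/(nT)$ across, where $\alpha\neq\beta$. The factor $g_s$ is any function of the past that is bounded away from zero and infinity. It may depend on degrees, on components, or on the output of a recommendation algorithm.

Every contact has score $\theta=(\alpha-\beta)/(\alpha+\beta)$. Thus, for every such rule, the clusters become recoverable when bond percolation with parameter $\theta^2$ on the observed graph acquires divergent susceptibility.

For an explicit case, let $g_s=1$ in the first half of the snapshots. In the second half let $g_s=f(d_i)f(d_j)$, where $d_i$ is the degree of $i$ in the first half. Put $d=(\alpha+\beta)/4$, assume $d\theta^2<1$, and let $Z\sim\mathrm{Poisson}(d)$. In the percolated first-half graph, summing over distances in the limiting tree gives
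$$\Psi:=\lim_n\mathbb E\Big[f(d_i)\sum_{j\in\mathcal C(i)}f(d_j)\Big]=\mathbb Ef(Z)^2+\frac{\theta^2\,(\mathbb E\,Zf(Z))^2}{d(1-d\theta^2)} .$$
At time $(\frac12+u)T$, a component reached through a retained second-half edge emits on average $2du\theta^2\Psi$ further such edges. The threshold is $u=1/(2d\theta^2\Psi)$, provided this is less than $1/2$.

### 4.3 Triadic closure in dense graphs

Let the edge $e$ be present at step $s$ with probability
$$p_s+x_e\,\beta\sqrt{p_s(1-p_s)/(nT)} .$$
Here $p_s$ is any function of the past that is bounded away from zero and one, such as a function of the number of common neighbors. Then $h_s=\beta^2/(nT)$. For $\beta>1$ the threshold is $t=T/\beta^2$, however strong or discontinuous the closure rule is.

# Appendices

Appendix A analyzes amplification. Appendices B and C prove Theorems 1 and 2.

We write $\|\cdot\|$ for the Euclidean or operator norm, $\circ$ for the entrywise product, and "whp" for "with probability $1-o(1)$". To *stop* the dynamics means to replace all later labels by a fixed label, the null label in the sparse regime.

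## A Amplification

**Lemma 1.** *Assume (Floor). For all $\eta,\gamma>0$ there is $M_0\ge1$ such that the following holds for each fixed $G\ge1$. Let $S_0$ be a symmetric matrix determined by the first $t$ snapshots. With probability at least $1-\gamma$, if*
$$(x^\top S_0x)^2\ge M_0\,n\|S_0\|_F^2>0\quad\text{and}\quad n\|S_0x\|^2\le G\,(x^\top S_0x)^2, \tag{2}$$
*then amplification returns $\hat x$ with $\mathrm{ov}(\hat x)\ge1/(17G)$.*

*Proof.* By (1), $A_k=xx^\top/n+N_k$ with $N_k=N_k'+N_k''$, where the two parts are as follows.

- $N_k'$ is a sum of martingale differences. Given $x$ and the data before window $k$, its entries above the diagonal are centered and uncorrelated. Their variances are at most $2T/(cw_kn)\le v_k/n$, where $v_k=2^{k+3}/(c\eta)$.
- $N_k''$ accounts for the diagonal and the unusable steps. On the event in (Floor), its absolute row sums, and hence its norm, are at most $n^{-1/2}$.

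For matrices $U,V$ determined by $x$ and the data before the window, we get conditionally $\mathbb E\|UN_k'V\|_F^2\le(2v_k/n)\|U\|_F^2\|V\|_F^2$. Put $y_k=S_kx$. Apply Markov's inequality at level $2^{-k}\gamma/12$ to the three choices $(U,V)=(S_k,S_k)$, $(S_k,y_k)$ and $(y_k^\top,y_k)$. With probability at least $1-\gamma/2-1/n$, for all $k$ and all three choices,
$$\|UN_kV\|_F\le\sqrt{u_k/n}\,\|U\|_F\|V\|_F,\qquad u_k=4^ku, \tag{3}$$
where $u\ge1$ depends only on $c,\eta,\gamma$. Set $M_0=48u$.

The rest of the analysis of $S_k$ is deterministic. Rescaling $S_k$ only rescales later iterates by positive factors, so in each round we may normalize $x^\top S_kx=n$. Let $f_k=\|S_k\|_F^2/n$ and $g_k=\|y_k\|^2/n\ge1$. By (2), $f_0\le1/M_0$ and $g_0\le G$. Before the next normalization,
$$S_{k+1}=\frac{y_ky_k^\top}{n}+S_kN_kS_k,\qquad y_{k+1}=y_k+S_kN_ky_k,\qquad x^\top S_{k+1}x=n+y_k^\top N_ky_k .$$
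Note that $u_k=O(\log^2n)$. While $g_k\le2G$, (3) therefore gives $x^\top S_{k+1}x=n(1+O(n^{-0.4}))$, and
$$f_{k+1}\le3\big(g_k^2/n+u_kf_k^2\big),\qquad g_{k+1}\le g_k\big(1+\sqrt{u_kf_k}\big)^2\big(1+O(n^{-0.4})\big).$$
Put $\varphi_k=24u_kf_k$. Then $\varphi_0\le1/2$ and $\varphi_{k+1}\le(n^{-0.9}+\varphi_k^2)/2$. Hence $\varphi_k\le\max\{2^{-2^k},n^{-0.9}\}$ and $\sum_k\sqrt{u_kf_k}\le1/3$. Since $e^{2/3}<2$, the bound $g_k\le2G$ persists by induction.

In the last round, $\|S_\ell N_\ell S_\ell\|_F\le\sqrt{u_\ell n}\,f_\ell\le n^{-0.4}$. The matrix $y_\ell y_\ell^\top/n$ has eigenvalue $g_\ell\ge1$. So the top unit eigenvector of $S_{\ell+1}$ is within $o(1)$ of $\pm y_\ell/\|y_\ell\|$. Scale it to a vector $z$ of norm $\sqrt n$. Since $\langle y_\ell,x\rangle=n$, we have $|\langle z,x\rangle|\ge n/(2\sqrt G)$.

Clip the entries of $z$ at $\pm4\sqrt G$. This changes $\langle z,x\rangle$ by at most $n/(4\sqrt G)$. Draw independent signs $\hat x_i$ whose means are the clipped entries divided by $4\sqrt G$. By Hoeffding's inequality, whp the overlap is at least $1/(17G)$. ∎

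## B Proof of Theorem 1

The theorem rests on the following proposition, proved in Section B.2.

**Proposition 1.** *For all $M\ge1$, $r\ge1$ and $\zeta>0$ there is $K$ such that the following holds for $n\ge K$. Suppose the dynamics satisfy (Sparse), and $\chi_K(T)\le M$ surely. Then:*

*(i) every estimator has $\mathbb E\,\mathrm{ov}^2\le\zeta$;*

*(ii) the path matrix $S$ of radius $r$ satisfies $\mathbb P\big(|x^\top Sx-\|S\|_F^2|>n\big)\le\zeta$.*

### B.1 Preliminaries

We need two lemmas. The first bounds the growth of $\chi_K$ at a rate that does not depend on $K$.

**Lemma 2.** *Start from a scored multigraph with $\chi_K\le M$, where $M\ge1$. Add edges with random scores, possibly zero, along a fixed sequence of pairs. Suppose the conditional mean of each squared score, given the past, has a deterministic bound, and these bounds sum to at most $1/(8Mn)$ on each pair. Then the final graph has $\chi_K\le2M$ with probability at least $1-K^4/n$.*

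*Proof.* Let $a_i=\mathbb E_{\rm perc}\min\{|\mathcal C(i)|,K\}$. Merging components of sizes $m$ and $m'$ raises $\sum_i\min\{|\mathcal C(i)|,K\}$ by at most $2\min\{m,K\}\min\{m',K\}$. Given $\mathcal C(i)\not\ni j$, the component of $j$ is a percolation component in a smaller graph. Hence an edge $ij$ with score $\xi$ raises $n\chi_K$ by at most $2\xi^2a_ia_j$.

Stop after the first step at which $\chi_K>2M$, or after the last step. Let $a_i^*$ be the values just before that step. By monotonicity, the conditional means of the increments sum to at most
$$\sum_{i<j}\frac{2a_i^*a_j^*}{8Mn}\le\frac{Mn}2 .$$
The martingale part has variance at most $4K^4\cdot n/(16M)$. It must exceed $Mn/2$ for $\chi_K$ to exceed $2M$. Chebyshev's inequality finishes the proof. ∎

For a scored tree $B$, let $\pi_B$ be the law on its signs proportional to $\prod_{e\in B}(1+\xi_ex_e)$. Under $\pi_B$ the parities $x_e$ are independent with means $\xi_e$. Its marginal on a subtree $B'$ is $\pi_{B'}$.

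**Lemma 3 ([12]).** *For sets of nodes $U,V$ of $B$, the mutual information under $\pi_B$ satisfies*
$$I(x_U;x_V)\le\log2\cdot\sum_{u\in U}\mathbb P_{\rm perc}(u\text{ is connected to }V).$$

*Proof.* Theorem 2 of [12] gives this bound for $I(x_U;x_V\mid Y)$ when the signs are independent and uniform, and $Y$ reports each $x_e$ independently with error probability $(1-|\xi_e|)/2$. On a tree, the law of $x$ given any value of $Y$ is $\pi_B$ up to flipping some coordinates. ∎

### B.2 Proof of Proposition 1

Arguing by contradiction, it suffices to consider a sequence of dynamics with $n\to\infty$ such that, for each fixed $K$, eventually $\chi_K(T)\le M$ surely. We show that the quantities in (i) and (ii) tend to zero.

#### B.2.1 A graph that the dynamics cannot influence

Let $D=8MC^2$ and $p=D/(nT)$. *Mark* each step independently with probability $p$, independently of $x$. An unmarked step gets the null label. A marked step gets the label $l\neq\varnothing$ with probability $\mu_s(l)/p$ or $\nu_s(l)/p$, according to $x_{e(s)}$, and is null otherwise. This reproduces the original process.

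Reveal the marks to the observer. Let $\mathcal F_t$ be the enlarged data after $t$ snapshots, and let $\Gamma_t$ be the multigraph of marked steps. The posterior is
$$\mathbb P(x\mid\mathcal F_t)\propto\prod_{e\in\Gamma_t}(1+\xi_ex_e). \tag{4}$$
Here contacts keep their scores, and marked null steps have scores of size at most $C/D$.

Given $x$ and the labels, the null steps are marked independently with probabilities at most $p$. By Lemma 2 and the choice of $D$, whp $\Gamma_T$ has $\chi_K\le2M$, for each fixed $K$.

Let $B_t(v,r)$ be the subgraph of $\Gamma_t$ induced by the nodes within distance $r$ of $v$. Let $o$ be a uniformly random node. The graph $\Gamma_T$ is an Erdős–Rényi multigraph of bounded mean degree. So, for fixed $r$, the ball $B_T(o,r)$ is whp a tree, and its number of nodes has bounded moments of all orders. For any random variables $\epsilon_v\in[0,1]$, Cauchy–Schwarz gives
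$$\mathbb E\sum_{v\in B_T(o,r)}\epsilon_v=\mathbb E\big[\epsilon_o\,|B_T(o,r)|\big]\le C_r(\mathbb E\epsilon_o)^{1/2}. \tag{5}$$

For $R\ge r$, define
$$\epsilon_t(v;r,R)=\mathbb E\Big[d_{\rm TV}\Big(\mathrm{Law}\big(x_{B_t(v,r)}\mid\mathcal F_t,\ x\text{ outside }B_t(v,R)\big),\ \pi_{B_t(v,r)}\Big)\ \Big|\ \mathcal F_t\Big].$$
A distance involving a ball that is not a tree is taken to be one. We prove that
$$\lim_{R\to\infty}\limsup_{n\to\infty}\mathbb E\,\epsilon_t(o;r,R)=0\quad\text{for every }r. \tag{6}$$

#### B.2.2 Induction over time

Property (6) is trivial at $t=0$. Assume it at $t$, and let $t<t'\le t+T/(16MD)$. A bounded number of such moves reaches $T$.

Call the edges of $\Gamma_t$ *old* and the other edges of $\Gamma_{t'}$ *new*. Let $\mathcal G$ consist of $\mathcal F_t$, the node $o$ and the positions of the new edges. These positions are independent of $(x,\mathcal F_t)$. Write $B_r=B_{t'}(o,r)$. Let $\pi^0_r$ be the tree law on $B_r$ with the old scores, and score zero on new edges.

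**Step 1: old pieces are independent.** We claim that, for each fixed $R$,
$$\mathbb E\,d_{\rm TV}\big(\mathrm{Law}(x_{B_R}\mid\mathcal G),\pi_R^0\big)\to0. \tag{7}$$
Fix $R'\ge R$ and suppose that $B_{R+R'}$ is a tree. Deleting the new edges splits $B_R$ into subtrees. Let $v_j$ be the node of the $j$th subtree nearest to $o$. That subtree lies in $B_t(v_j,R)$, and the larger balls $B_t(v_j,R')$ are disjoint.

Reveal the signs of the subtrees one after another. By convexity of total variation, the distance in (7) is at most $\sum_j\epsilon_t(v_j;R,R')$. Apply (5), let $n\to\infty$, and then let $R'\to\infty$ using (6).

**Step 2: the surroundings say little.** Fix $R>r$, and let $U$ be the node set of $B_r$. Let $Z$ consist of all signs outside $B_R$ and the true parities $x_e$ of all new edges not in $B_r$. We claim that
$$\lim_{R\to\infty}\limsup_{n\to\infty}\mathbb E\,d_{\rm TV}\big(\mathrm{Law}(x_U\mid\mathcal G,Z),\pi_r^0\big)=0. \tag{8}$$

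Suppose that $B_{R+1}$ is a tree, and let $V$ be the set of nodes at distance $R+1$ from $o$. By (4), the conditional law in (8) depends on $Z$ only through $x_V$ and the revealed parities in $B_{R+1}$. It is the same function of these variables as it is under $\pi^0_{R+1}$. By (7), we may therefore compute the expectation with $x$ drawn from $\pi^0_{R+1}$, at a cost of $o(1)$.

Conditioning $\pi^0_{R+1}$ on the revealed parities gives a tree law with scores $\pm1$ on those edges. Its marginal on $U$ is still $\pi^0_r$.

Now percolate $\Gamma_{t'}$, using the old scores and retaining every new edge. Let $\rho_u$ be the probability that the component of $u$ has at least $R-r$ nodes. A node of $U$ connected to $V$ has such a component. By Lemma 3 and Pinsker's inequality, the conditional expected distance is at most $(\sum_{u\in U}\rho_u)^{1/2}$.

By Lemma 2 and the bound on $t'-t$, this percolation has $\chi_{R-r}\le4M$ whp. Thus $\mathbb E\rho_o\le4M/(R-r)+o(1)$. Together with (5), this proves (8).

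**Step 3: feedback acts locally.** Given $(\mathcal G,Z)$, the new labels are the output of a channel with input $x_U$. The parities of all new edges outside $B_r$ are known. Whatever the feedback rule, the likelihood is therefore proportional, as a function of $x_U$, to
$$\prod_{\text{new }e\in B_r}(1+\xi_ex_e).$$
This update turns the prior $\pi^0_r$ into $\pi_{B_r}$.

If two priors pass through the same channel, the expected total variation distance between the posteriors is at most twice that between the priors. This follows by comparing the two joint laws and their output marginals. Hence (8) also holds for the distance between $\mathrm{Law}(x_U\mid\mathcal F_{t'},Z)$ and $\pi_{B_r}$. Forgetting the parities in $Z$ cannot increase the expected distance. This proves (6) at $t'$.

#### B.2.3 Conclusion

Let $o'$ be a second uniform node. For fixed $r$ and $R$, whp $B_T(o',r)$ avoids $B_T(o,R)$.

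Applying (6) with $r=0$ gives $\mathbb E\big|\mathbb E[x_ox_{o'}\mid\mathcal F_T,o,o']\big|\to0$. This quantity bounds $\mathbb E\,\mathrm{ov}^2$ for every estimator, which proves (i).

For (ii), let $\phi_v=\sum_jS_{vj}(x_vx_j-S_{vj})$, so that $\sum_v\phi_v=x^\top Sx-\|S\|_F^2$. Given the data, $\phi_v$ depends only on the signs in $B_T(v,r)$, and $|\phi_v|\le2|B_T(v,r)|$. If this ball is a tree, $\phi_v$ has mean zero under its tree law.

Condition on the data and the signs outside $B_T(o,R)$, which whp determine $\phi_{o'}$. By (6) and the moment bounds, $\mathbb E\phi_o\phi_{o'}\to0$. That is, $\mathbb E(n^{-1}\sum_v\phi_v)^2\to0$, which proves (ii). ∎

### B.3 Proof of the theorem

**Part (a).** Take $K$ from Proposition 1 with bound $M+1$ and $\zeta=\varepsilon^3$. Stop the dynamics after the first step at which $\chi_K>M$. One step raises $\chi_K$ by at most $2K^2/n\le1$, so the proposition applies. On the event $\chi_K(t)\le M$, the stopped and original data agree up to time $t$. Markov's inequality gives the claim.

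**Part (b).** Take $M_0$ from Lemma 1 with failure probability $\gamma/2$. Set $M=12M_0$ and $J=\lceil8MC\rceil+1$.

To use a path matrix at one scale, we need to control the susceptibility at a much larger scale. Put $K_0=K$. Let $K_{j+1}\ge K_j$ be given by Proposition 1 with bound $M+1$, radius $K_j$ and $\zeta=\gamma/(8J)$. Let $\tau_j$ be the first step at which $\chi_{K_j}>M$. On the event $\chi_K(t)>M$, the steps $\tau_J\le\dots\le\tau_0$ all lie in the first $t$ snapshots.

Suppose that $\chi_{K_j}\le M/2$ at step $\tau_{j+1}$. By Lemma 2, whp $\tau_j$ then comes at least $\lfloor T/(4MC)\rfloor$ snapshots later. This cannot happen for all $j<J$, since the total would exceed $T$. So, outside an event of probability $o(1)$, some $j$ has $\chi_{K_j}>M/2$ at step $\tau_{j+1}$.

The algorithm picks the first such $j$. It takes $S_0$ to be the path matrix of radius $K_j$ of the contacts up to $\tau_{j+1}$. We verify (2).

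1. Suppose the ball of radius $K_j$ around $i$ in the contact graph is a tree. Then $\sum_v(S_0)_{iv}^2$ is the expected number of nodes joined to $i$ by a retained path of length at most $K_j$. This is at least $\mathbb E_{\rm perc}\min\{|\mathcal C(i)|,K_j\}$. Whp all but $o(n)$ balls are trees, so $\|S_0\|_F^2\ge Mn/3$.
2. Apply Proposition 1(ii) to each of the $J$ stopped dynamics. Except with probability $\gamma/8$, we get $x^\top S_0x\ge\|S_0\|_F^2-n\ge\|S_0\|_F^2/2\ge n$.
3. The quantity $\|S_0x\|^2$ is at most the sum of the squared sizes of the balls of radius $K_J$, which has mean $O(n)$. So $\|S_0x\|^2\le Gn$ for a constant $G$, except with probability $\gamma/8$.

These bounds imply (2), and Lemma 1 completes the proof. ∎

## C Proof of Theorem 2

The dynamics can adapt the information matrix to the noise. To any fixed accuracy, however, they have only $e^{O(n)}$ choices. We show that a fixed choice helps $m$ independent posterior samples simultaneously with probability $e^{-\Omega(mn)}$. Taking $m$ large then permits a union bound.

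All limits below are along arbitrary sequences of dynamics, which gives the required uniformity.

### C.1 Preliminaries

Put $b=\sqrt{C/(nT)}$. Consider the data up to some snapshot, with information matrix $H$. The entries of $H$ lie in $[0,C/n]$.

Let $\mathbb P_0$ be the law under which each label is drawn from $q_s$. Let $\Lambda_x=\prod_s(1+\xi_sx_{e(s)})$, and let $\Lambda$ be its average over $x$. Since $\Lambda$ is the density of the data with respect to $\mathbb P_0$,
$$\mathbb P(\Lambda\le1/n)\le1/n. \tag{9}$$

For fixed $m$ and sign vectors $x^1,\dots,x^m$, define the *tilted law* by drawing each label from $q_s\prod_a(1+\theta_sx^a_{e(s)})/Z_s$, where $Z_s$ is the normalizer. Its density with respect to $\mathbb P_0$ is $\prod_a\Lambda_{x^a}/\prod_sZ_s$. Expanding the product, and using $\sum_lq_s(l)\theta_s(l)=0$ and $n^2Tb^3=o(n)$, gives
$$\sum_s\log Z_s\le\frac12\sum_{a<a'}(x^a\circ x^{a'})^\top H(x^a\circ x^{a'})+o(n). \tag{10}$$
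Under the tilted law, $\xi_s$ has conditional mean $h_s\sum_ax^a_{e(s)}+O_m(b^3)$.

Let $\Sigma=\mathbb E[xx^\top\mid\text{data}]$. Call the data *uninformative* if $\mathbb E\|\Sigma\|_F^2=o(n^2)$. In that case every estimator has $\mathbb E\,\mathrm{ov}^2\le\mathbb E\|\Sigma\|_F/n\to0$.

Let $x,x'$ be independent posterior samples. Let $W$ be a data-dependent matrix with $\|W\|=O(1)$. Let $y$ be independent of $x$ given the data, with $\|y\|=O(\sqrt n)$. For uninformative data,
$$x^\top Wx'=o_P(n),\qquad\|H(x\circ y)\|=o_P(\sqrt n). \tag{11}$$
Indeed, the conditional second moments are at most $\|W\|^2\|\Sigma\|_F^2$ and $(C^2/n)\|y\|^2\|\Sigma\|_F$, respectively. In particular, a term of (10) that involves two independent posterior samples is $o_P(n)$.

We need two propositions, proved in Sections C.3 and C.4.

**Proposition 2.** *If $\lambda(T)\le1-\varepsilon$ surely, for a fixed $\varepsilon>0$, then the data are uninformative.*

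For the second, fix the number $J$ of blocks. Let $X_k$ and $H_k$ be the score and information matrices of block $k$, for $0\le k<J$. Starting from $S^{(0)}=Q_0=I$, define
$$S^{(k+1)}=S^{(k)}+S^{(k)}X_kS^{(k)},\qquad Q_{k+1}=Q_k+Q_kH_kQ_k .$$

**Proposition 3.** *Under the hypothesis of Proposition 2, whp $\|S^{(k)}\|=O(1)$ for each $k\le J$. Moreover, for all $u,v\in[-1,1]^n$, which may depend on the entire data,*
$$u^\top(S^{(k)}\circ S^{(k)})v=u^\top Q_kv+o_P(n), \tag{12}$$
$$(u\circ x)^\top S^{(k)}(v\circ x)=u^\top Q_kv+o_P(n). \tag{13}$$

### C.2 Proof of the theorem

Stop the dynamics after the first step at which $\lambda>1-\varepsilon$, or after snapshot $t$ if that comes first. One step changes $\lambda$ by at most $b^2$. So the stopped information matrix $H$ has top eigenvalue $\lambda\le1-\varepsilon/2$. Proposition 2 gives part (a).

For part (b), use the seed $S_0=S^{(J)}$ of the stopped data. By Proposition 3, both $\|S_0\|_F^2$ and $x^\top S_0x$ equal $\mathbf 1^\top Q_J\mathbf 1+o_P(n)$.

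Let $R_k=(I-\sum_{j<k}H_j)^{-1}$. Then $\|R_k\|\le2/\varepsilon$, and $\|H_k\|\le2C/J$. The resolvent identity gives $R_{k+1}=R_k+R_kH_kR_k+O_\varepsilon(J^{-2})$. By the discrete Gronwall inequality, $\|Q_J-(I-H)^{-1}\|\le1$ if $J$ is large in terms of $\varepsilon$.

Let $v\ge0$ be a unit Perron vector of $H$. From $\lambda v_i\le(C/n)\langle\mathbf 1,v\rangle$ we get $\langle\mathbf 1,v\rangle^2\ge\lambda n/C$. On the event $\lambda(t)>1-\varepsilon$, it follows that
$$\mathbf 1^\top Q_J\mathbf 1\ge\Big(\frac{1-\varepsilon}{C\varepsilon}-1\Big)n .$$
Take $M_0$ from Lemma 1 with failure probability $\gamma/2$, and choose $\varepsilon$ so that the right side is at least $2M_0n$. Since $\|S_0\|=O(1)$ whp, condition (2) holds on this event with a constant $G$, up to probability $o(1)$. Lemma 1 gives part (b), after decreasing $\varepsilon$ in the statement if necessary. ∎

### C.3 Proof of Proposition 2

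We use induction over intervals of $w\le\varepsilon T/(2C)$ snapshots. Suppose the data $\mathcal F_t$ up to time $t$ are uninformative, and put $H=H(t)$.

**Removing feedback from one interval.** For each step in the next $w$ snapshots, draw a sign $Y_s$ with mean $bx_{e(s)}$, independently given $x$. Drawing $L_s$ from $q_s(1+Y_s\theta_s/b)$ reproduces the dynamics without further access to $x$. By Jensen's inequality, it suffices to show that $(\mathcal F_t,Y)$ is uninformative.

Let $x'$ be a posterior sample given $(\mathcal F_t,Y)$. Fix $\alpha>0$ and put
$$p=\mathbb P\big(|\langle x,x'\rangle|\ge\alpha n\mid\mathcal F_t\big).$$
For these enlarged data, $\mathbb E\|\Sigma\|_F^2=\mathbb E\langle x,x'\rangle^2$. So it is enough to prove that $\mathbb Ep^m\to0$ for some fixed $m$.

**Many continuations.** Given $\mathcal F_t$, take $m$ independent copies $(Y^a,x^a,x'^a)$ of $(Y,x,x')$, and put $z^a=x^a\circ x'^a$. Let $\Lambda^a_x$ be the likelihood of $Y^a$ relative to uniform signs. Let $\bar\Lambda^a$ be the average of $\Lambda_x\Lambda_x^a$ over $x$. With respect to $\mathbb P_0$ and uniform signs, the joint density is
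$$\Lambda^{1-m}\prod_{a=1}^m\frac{\Lambda_{x^a}\Lambda_{x'^a}\,\Lambda^a_{x^a}\Lambda^a_{x'^a}}{\bar\Lambda^a}. \tag{14}$$
As in (9), whp $\Lambda$ and all $\bar\Lambda^a$ exceed $1/n$.

Apply (10) to the $2m$ vectors. Vectors from different copies are independent posterior samples given $\mathcal F_t$. By (11), whp
$$\sum_s\log Z_s\le\frac12\sum_a(z^a)^\top Hz^a+o(n). \tag{15}$$

**A net for the information matrix.** Put $\zeta=\varepsilon\alpha^2/8$. Since $\|H\|_F\le C$, at most $r=\lceil4C^2/\zeta^2\rceil$ eigenvalues of $H$ exceed $\zeta/2$. Take a $\zeta/2$-net, in operator norm, of the positive semidefinite matrices with rank at most $r$ and norm at most $1-\varepsilon$. It can be chosen with at most $e^{\kappa n}$ members, where $\kappa$ does not depend on $m$. Some member $H'$ satisfies $H\preceq H'+\zeta I$.

**Integration.** Integrate (14) over the event that the bounds above hold and $|\langle\mathbf 1,z^a\rangle|\ge\alpha n$ for all $a$. Bound $\prod_sZ_s$ using (15) and a sum over the net. The resulting bound does not depend on the labels, and the remaining tilted density integrates to one. Integrating out $Y^a$ gives
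$$\prod_e(1+b^2z_e^a)^w\le\exp\big(\varepsilon\langle\mathbf 1,z^a\rangle^2/(4n)\big).$$
Finally, the indicator of $|\langle\mathbf 1,z\rangle|\ge\alpha n$ is at most $\exp(\varepsilon\langle\mathbf 1,z\rangle^2/(8n)-\zeta n)$. With $z$ uniform on $\{\pm1\}^n$, we obtain
$$\mathbb Ep^m\le o(1)+e^{o(n)}\sum_{H'}\Big(e^{-\zeta n/2}\,\mathbb E_z\,e^{z^\top Wz/2}\Big)^m,\qquad W=H'+\frac{3\varepsilon}{4n}\mathbf 1\mathbf 1^\top .$$
The matrix $W$ is positive semidefinite, with rank at most $r+1$ and norm at most $1-\varepsilon/4$. For $g\sim N(0,W)$,
$$\mathbb E_ze^{z^\top Wz/2}=\mathbb E_g\prod_i\cosh g_i\le\mathbb E_ge^{\|g\|^2/2}=\det(I-W)^{-1/2}=O(1).$$
Taking $m>2\kappa/\zeta$ gives $\mathbb Ep^m\to0$. ∎

### C.4 Proof of Proposition 3

**Norm bounds.** A partial score matrix spanning at most $w$ snapshots has drift of norm at most $Cw/T$. For fixed unit vectors, its centered bilinear form is a martingale whose squared increment bounds sum to $O(wb^2)$. Apply Azuma's maximal inequality and a net of the sphere. Whp, all partial score matrices from the start of a block have norm $O(1)$, and all those from the start of a snapshot have norm $O(T^{-1/2})$.

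We work on this event, stopping martingales when a bound fails. It gives $\|S^{(k)}\|=O(1)$. Also, each $Q_k$ is symmetric and nonnegative, with bounded row sums.

Both (12) and (13) are trivial for $k=0$. Assume them at $k$, and write $S=S^{(k)}$, $X=X_k$ and $Q=Q_k$.

#### C.4.1 The induction step for (12)

Identity (12) is a uniform bound on a bilinear form. It therefore suffices to consider sign vectors $u,v$, and to control each random error with failure probability $e^{-\omega(n)}$.

We use the following consequence of (1), Cauchy–Schwarz and Azuma's inequality. If predictable coefficients satisfy $\sum_sc_s^2=o(n^2T)$, then
$$\sum_sc_s\xi_s=o(n)\quad\text{except with probability }e^{-\omega(n)}. \tag{16}$$

Let $U=S\,\mathrm{diag}(u)S$ and $V=S\,\mathrm{diag}(v)S$. The left side of (12) at $k+1$ equals
$$u^\top(S\circ S)v+2\,\mathrm{tr}\big(U\,\mathrm{diag}(v)SX\big)+\mathrm{tr}(UXVX).$$
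The middle term is $o(n)$ by (16), because its coefficient matrix has squared Frobenius norm $O(n)$.

Build the last term one step at a time. A step on $ij$ with score $\xi$, added to the current partial sum $X'$, changes it by
$$2\xi\big[(UX'V)_{ij}+(UX'V)_{ji}\big]+\xi^2\big[U_{ii}V_{jj}+U_{jj}V_{ii}+2U_{ij}V_{ij}\big].$$
Within a snapshot, $X'$ moves by $O(T^{-1/2})$ in norm. So the squared coefficients of $\xi$ sum to $O(n+n^2/T)=o(n^2)$ per snapshot, and (16) applies.

The coefficients of $\xi^2$ are bounded. Each $\xi_s^2-h_s$ has size $O(b^2)$ and conditional mean $O(b^3)$. By Azuma's inequality, replacing $\xi_s^2$ by $h_s$ costs $o(n)$, with the same failure probability. The terms $U_{ij}V_{ij}$ then contribute $O(1)$.

The diagonals of $U$ and $V$ are $(S\circ S)u$ and $(S\circ S)v$, and have bounded entries. Hence
$$\mathrm{tr}(UXVX)=u^\top(S\circ S)H_k(S\circ S)v+o(n).$$
Two applications of (12) at $k$ turn this into $u^\top QH_kQv+o_P(n)$, as required.

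#### C.4.2 The induction step for (13)

Put $y=S(u\circ x)$ and $\tilde y=S(v\circ x)$. The increment of the left side of (13) is
$$y^\top X\tilde y=(x\circ y)^\top H_k(x\circ\tilde y)+\Xi(x),\qquad\Xi(x):=y^\top(X-H_k\circ xx^\top)\tilde y .$$

Apply (13) at $k$ with the $i$th row of $nH_k/C$ in place of $u$. This shows that the $i$th entry of $H_k(x\circ\tilde y)-H_kQv$ tends to zero in probability, uniformly in $i$. These entries are bounded, so the vector has norm $o_P(\sqrt n)$. Applying (13) once more, with the bounded vector $H_kQv$, gives
$$(x\circ y)^\top H_k(x\circ\tilde y)=u^\top QH_kQv+o_P(n).$$

It remains to show that $\Xi(x)=o_P(n)$. Rounding $u$ and $v$ to a grid of mesh $\delta$ changes $\Xi$ by $O(\delta n)$. We may thus assume that $(u,v)$ takes at most $e^{\kappa n}$ values, for a constant $\kappa$.

Fix $\alpha>0$ and let $p=\mathbb P(\Xi(x)\ge\alpha n\mid\text{data})$. Draw $m$ independent posterior samples $x^a$, with corresponding vectors $y^a,\tilde y^a$. Put
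$$W=\sum_ay^a(\tilde y^a)^\top,\qquad N=X-\sum_aH_k\circ x^a(x^a)^\top .$$
The data are uninformative by Proposition 2, so (11) applies, also with $H_k$ in place of $H$. Its first part gives $\langle y^a,y^{a'}\rangle=o_P(n)$ for $a\ne a'$. Hence whp $\|W\|_F^2\le C'mn^2$, where $C'$ does not depend on $m$. Its second part gives $\langle W,N\rangle=\sum_a\Xi(x^a)+o_P(n)$.

Therefore $\mathbb Ep^m\le\mathbb P(\mathcal E)+o(1)$, where $\mathcal E$ is the event that some grid value of $(u,v)$ has
$$\|W\|_F^2\le C'mn^2\quad\text{and}\quad\langle W,N\rangle\ge m\alpha n/2 .$$

We first bound $\mathcal E$ under the tilted law, with the $x^a$ independent and uniform. For fixed $(u,v)$, the matrix $W$ is determined by the $x^a$ and the data before block $k$. When $\|W\|_F^2\le C'mn^2$, the variable $\langle W,N\rangle$ is a martingale sum up to a drift of size $O_m(Tb^3n^2)=o(n)$. Its squared increment bounds sum to at most $8CC'mn$.

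By Azuma's inequality and a union bound, $\mathcal E$ has tilted probability at most $\exp(\kappa n-c'm\alpha^2n)$, where $c'>0$ does not depend on $m$. For large fixed $m$, this is at most $e^{-n}$.

The joint law of the data and the posterior samples has density $\Lambda^{1-m}\prod_sZ_s$ with respect to the tilted law. By (9), (10) and (11), this density is whp at most $e^{o(n)}$. Hence $\mathbb P(\mathcal E)\to0$, and so $p\to0$ in probability. The same argument applies to $-\Xi$. This proves (13) at $k+1$. ∎
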